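# The Exact Statistical Query Exponent of Variable Selection in Partially Linear Models with Interaction Terms under Bounded-Density Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Forward selection finds interactions without enumerating them, but its usual guarantees need heredity and a normal or symmetric design. This paper determines how much enumeration is needed when both are dropped. The model has a sparse polynomial part of degree at most $d$, a Lipschitz nonparametric part and independent errors. The $p$ covariates are bounded and may be dependent in an unknown way. Each relevant covariate has a conditional density, given the other covariates and the index variable, that is bounded above and below. Put $\kappa=\max(1,d-2)$. For fixed sparsity, signal strength and density bounds, a profile forward algorithm recovers the model from $n=O(\log p)$ observations in $O(np^{\kappa})$ operations. Conversely, for every $d\ge4$ there is a model in the class in which the response and any $d-3$ covariates are mutually independent. Hence, for a large enough fixed class and a small enough fixed tolerance, the statistical query complexity of selection is $\Theta(p^{\kappa})$. It is linear for quadratic and cubic models, and each further degree costs one power of $p$.

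**Keywords:** Profile Forward Selection, Heredity, Dependent Design, Statistical Queries, Variable Selection

## 1. Introduction

A response may depend on a few covariates only through their products. Since $p$ covariates give of order $p^d$ terms of degree $d$, a basic question is how many terms must be examined. Consider the partially linear model

$$Y=f(X)+m(U)+\varepsilon,\qquad f(x)=\sum_{1\le |a|\le d}\theta_a x^a, \tag{1}$$

where $X\in[-1,1]^p$, $U\in[-1,1]$, $a$ is a multi-index and $m$ is unknown. Let $S$ be the set of covariates that appear in $f$. We observe $n$ independent copies of $(Y,X,U)$.

For $d=2$, Xia and Yan [1] studied a combination of profile forward regression [2] with a hierarchical search of the kind introduced by Hao and Zhang [3]. Such a search scans $O(p)$ terms per step. It relies on strong heredity, and on a design in which main effects are uncorrelated with interactions, such as the normal design of [3].

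Several methods avoid heredity. Interaction pursuit [4] assumes that certain marginal covariances are bounded away from zero. The forward method of Azadkia and Chatterjee [5] assumes that every insufficient set can be improved by adding one variable; those authors also suggest adding several variables at once. Subquadratic methods for pairs are given in [6, 7]. For independent covariates, Shanmugam et al. [8] treat generic quadratic logistic models in linear time, and Andoni et al. [9] learn sparse polynomials efficiently. Joshi, Misiakiewicz and Srebro [10] characterize the statistical query exponent of sparse models under a known product design.

However, these results do not give the cost of selection for arbitrary coefficients under an unknown dependent design. For designs with bounded conditional densities, we show that the exponent is exactly

$$\kappa=\max(1,d-2).$$

A forward search that adds $\kappa$ variables at a time always succeeds, and no statistical query algorithm has a smaller exponent. The lower bound is the main construction of the paper.

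Some ingredients have precedents. Extreme responses are used in [12], a bounded potential controls a greedy search in [13], and cells with similar fits are merged in [14]. The lower bound uses BCH codes as in [15], sums of peaks as in dense associative memories [16], and interpolation with zero gradient as in [17]. Its final counting argument follows [10].

Section 2 describes the algorithm, Section 3 states the conditions and theorems, and Section 4 gives two examples. The proofs are in Section 5.

## 2. Variable Selection Method

### 2.1. Profiling by Cells

Fix integers $R,H$ and put $h=1/H$. Divide $[-1,1]$ into $H$ equal intervals. Let $[t]$ be the midpoint of the interval containing $t$, applied coordinatewise to vectors. Replace the response by the unit vector

$$Z=R^{-1/2}\big(e^{\mathrm i rY/R}\big)_{r=1}^{R}.$$

The level sets $C$ of a finite-valued function $G$ of $(X,U)$ are called its cells. Define

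$$\mathcal R(G)=E|Z-E(Z\mid G)|^2=1-\sum_C\frac{|E(Z1_C)|^2}{P(C)},$$

and let $RSS(G)$ be its sample version. Including $[U]$ in $G$ profiles out $m$.

### 2.2. Profile Forward Selection with Look-Ahead (iPFSL)

Let $s$ be an upper bound on $|S|$, and let $b$ be a lower bound on the nonzero $|\theta_a|$.

Step 1 (Initialize): Set $\mathcal M_0=\varnothing$ and $\Psi_0=0$.

Step 2 (Forward search): For $t=0,\dots,H-1$, choose $J_t$ to minimize $RSS(\Psi_t,[U],[X_J])$ over sets with $|J|\le s$ and $|J\setminus\mathcal M_t|\le\kappa$. Put $\mathcal M_{t+1}=\mathcal M_t\cup J_t$. On each cell of $(\Psi_t,[U],[X_{J_t}])$, let $\Psi_{t+1}$ be the sample mean of $Z$, or zero for an empty cell, with real and imaginary parts rounded to multiples of $h$.

Step 3 (Prune): Among $J\subset\mathcal M_H$ with $|J|\le s$, let $\hat S$ be a smallest set whose $RSS([U],[X_J])$ is within $4h$ of the minimum.

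Step 4 (Select terms): Regress $Y$ on the monomials of degrees $1,\dots,d$ in $X_{\hat S}$, with one intercept for each value of $[U]$. Keep the terms whose estimates exceed $b/2$ in absolute value.

### 2.3. Statistical Queries

A statistical query algorithm [11] adaptively chooses functions $\phi(Y,X,U)$ with $|\phi|\le1$. For each one it receives a number within a tolerance $\tau$ of $E\phi$. A query may involve all $p$ covariates, and computation between queries is unrestricted. Steps 1–3 are of this form.

## 3. Asymptotic Properties of Variable Selection

Fix $d\ge2$. The following conditions are used. The constants equal to 1 can be arranged by rescaling $Y$.

(C1) The error $\varepsilon$ is independent of $(X,U)$, with mean 0 and variance at most 1.

(C2) $|S|\le s$, $\sum_a|\theta_a|\le1$, and every nonzero $|\theta_a|$ is at least $b\in(0,1]$.

(C3) The function $m$ is 1-Lipschitz.

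(C4) For each $j\in S$, the conditional law of $X_j$ given $(X_{-j},U)$ has a density between $1/M$ and $M$ with respect to the uniform law on $[-1,1]$.

No heredity is assumed, and $E(X\mid U)$ need not be smooth. The irrelevant covariates may be discrete or collinear with each other.

First we give the selection consistency and the cost of iPFSL.

**Theorem 1** There are constants $c_d,C_d$, depending only on $d$, with the following property. Put

$$R=\lceil(2sM)^{c_d}\rceil,\qquad H=\lceil(2/b)^{R^2}\rceil,\qquad K=(2/b)^{(2sM)^{C_d}}.$$

Suppose that (C1)–(C4) hold, $p\ge2$ and $n\ge K\log p$. Then $P(\hat S=S)\ge1-e^{-n/K}$, and Step 4 returns exactly the nonzero terms of $f$ with probability at least $1-K/n$. The algorithm uses at most $Knp^\kappa$ operations.

Next, the look-ahead $\kappa$ cannot be shortened, and correlations among the covariates need not offer a shortcut.

**Theorem 2** For every $d\ge4$ there are an integer $s_d$, a polynomial $f$ of degree at most $d$ depending on all of $s_d$ variables, and a density on $[-1,1]^{s_d}$ bounded above and below by positive constants, with the following property. If $X$ has this density and $|B|\le d-3$, then $f(X)$ and the variables $X_j$, $j\in B$, are mutually independent.

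Finally, we obtain the exact exponent.

**Theorem 3** (i) Under (C1)–(C4), $S$ can be recovered with $Kp^\kappa$ statistical queries of tolerance $1/K$.

(ii) There are $s_d,M_d,b_d,c>0$, depending only on $d$, such that the following holds for $s\ge s_d$, $M\ge M_d$, $b\le b_d$ and $p\ge6s_d$. Suppose that a statistical query algorithm of tolerance $\tau$ returns $S$ with probability at least $2/3$, for every model satisfying (C1)–(C4) and all valid answers. Then it makes at least $c\tau^2p^\kappa$ queries. This remains true for standard normal errors and constant $m$.

The constant $K$ is polynomial in $1/b$ for fixed $s$ and $M$, but it is very large. Theorem 1 identifies an exponent and is not a practical tuning rule. Theorem 3(ii) concerns statistical query algorithms and is not a running-time bound for all algorithms.

## 4. Examples

*Example 1 (heredity is not sufficient).* Let $(X_1,X_2)$ have density proportional to

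$$1+\tfrac12\{x_1(x_2^2-\tfrac13)+x_2(x_1^2-\tfrac13)\}$$

on $[-1,1]^2$. Let the other covariates and $U$ be independent and uniform. The covariates are centred and uncorrelated, with $EX_1^2=1/3$ and $EX_1^2X_2=2/135$. The function $f=x_1x_2-\frac2{45}(x_1+x_2)$ obeys strong heredity, yet $Y$ is uncorrelated with every covariate. Least squares forward selection therefore has no signal at its first step. After rescaling, Theorem 1 recovers this model in time linear in $p$.

*Example 2 (the origin of $d-2$).* Let $f$ be quadratic, and suppose that $f(X)$ is independent of every single $X_j$. Conditioning $f(X)$ to approach its maximum then puts no mass on the boundary of the cube, so $f$ has an interior maximum. It likewise has an interior minimum, and so it is constant. For general $d$, the Hessian has opposite signs at interior maxima and minima, and its entries have degree $d-2$. Some $d-2$ coordinates should therefore distinguish the two extremes. Lemma 1 makes this precise.

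## 5. Proof of Theorems

We give five lemmas and then prove the theorems.

In Lemmas 1 and 2 and the proof of Theorem 1, $Q$ denotes a factor that may change from line to line. It is at most a power of $2sM$ whose exponent depends only on $d$, and not on $c_d$. We write $dv$ for the uniform probability on a cube $[-1,1]^r$ with $r\le s$. Expansion in products of Legendre polynomials shows that every polynomial $g$ of degree at most $d$ satisfies

$$\text{sum of the absolute coefficients of }g\ \le\ Q\int|g|\,dv. \tag{2}$$

**Lemma 1** There is $a_d$ such that the following is impossible when $\eta\le(2sM)^{-a_d}$. A polynomial $g$ of degree at most $d$ satisfies $|g|\le1$ on $[-1,1]^r$, where $r\le s$. The probability measure $\pi$ has one-dimensional marginals at most $M$ times the uniform law. The probability measures $\mu_\pm$ satisfy:

(i) $\int(1\mp g)\,d\mu_\pm\le\eta$;

(ii) $|\int\psi\,d\mu_\pm-\int\psi\,d\pi|\le\eta$ for every function $\psi$ of at most $\kappa$ coordinates with $|\psi|\le1$ that is 1-Lipschitz in the maximum norm.

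Proof: Write

$$1\mp g(x+tv)=\sum_{j=0}^d c_j^\pm(x,v)t^j,\qquad A_j=\sum_\pm\iint|c_j^\pm|\,d\mu_\pm\,dv.$$

Then $|c_j^\pm|\le Q$ and $A_0\le2\eta$. For $j\ge2$, the polynomial $c_j^-=-c_j^+$ has degree at most $d-2$ in $x$. So (ii) gives

$$\Big|\sum_\pm\iint c_j^\pm\,d\mu_\pm\,dv\Big|\le Q\eta. \tag{3}$$

Let $0<t\le1/2$. Applying (ii) to $(|x_l|-1+2t)_+$ shows that the points within $t$ of the boundary have $\mu_\pm$-mass at most $Q(t+\eta/t)$. At every other point, the expansion is nonnegative at both $t$ and $-t$. There, $t^{-j}\sum_{i<j}|c_i^\pm|+Qt$ bounds $|c_j^\pm|$ for odd $j$, and bounds the negative part of $c_j^\pm$ for even $j$. With (3),

$$A_j\le2t^{-j}\sum_{i<j}A_i+Q(t+\eta/t).$$

Taking $t=\eta^{1/(j+1)!}$ gives $A_j\le Q\eta^{1/(j+1)!}$ by induction.

Hence some $x$ satisfies $\int|1-g(x+v)|\,dv\le Q\eta^{1/(d+1)!}$. By (2), $|1-g|\le Q\eta^{1/(d+1)!}$ on the whole cube. For large $a_d$ this contradicts $\int(1+g)\,d\mu_-\le\eta$. ∎

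**Lemma 2** Assume (C1)–(C4), and take $R,H$ as in Theorem 1 with $c_d$ large. Let $S\not\subset\mathcal M$ and $A=S\cap\mathcal M$. Let $\Psi$ be a finite-valued function of $(X_{\mathcal M},U)$. Then some $B\subset S\setminus\mathcal M$ with $|B|\le\kappa$ satisfies

$$\mathcal R(\Psi,[U],[X_{A\cup B}])\le\mathcal R(\Psi,[U],[X_A])-10h.$$

Proof: Put $D=S\setminus\mathcal M$ and let $C$ be a cell of $(\Psi,[U],[X_A])$. By (C4), the law $\pi$ of $X_D$ given $C$ is at least $M^{-s}$ times the uniform law, and its marginals are at most $M$ times the uniform law. On $C$, the quantity $f(X)+m(U)$ is within $(d+1)h$ of

$$g_0(X_D)=f([X_A],X_D)+m([U]).$$

Write $g_0=w_0+\gamma g$, where $g$ has range $[-1,1]$ and $0\le\gamma\le1$.

Some nonconstant monomial in $x_D$ has as its coefficient a polynomial in $x_A$ with a coefficient of size at least $b$. That polynomial is $d$-Lipschitz and, by (2), has supremum at least $b/Q$. By (C4) and (2), the cells with $\gamma\ge b/Q$ therefore have total probability at least $(b/Q)^s$.

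Fix such a cell. Suppose that refining it by $[X_B]$ explains conditional variance at most $\sqrt h$ for every admissible $B$. The characteristic function of $\varepsilon$ has modulus at least $1/2$ on $[-1,1]$, and it factors out of covariances. Thus every $\psi$ in Lemma 1(ii) satisfies

$$|\operatorname{Cov}_\pi(e^{\mathrm irg_0/R},\psi)|\le2(\sqrt R\,h^{1/4}+h)+(d+1)h\le3\sqrt R\,h^{1/4},\qquad|r|\le R. \tag{4}$$

Define

$$T_\pm=\Big(\frac12\pm\frac{\sin(\gamma g/R)}{2\sin(\gamma/R)}\Big)^R,\qquad d\mu_\pm=\frac{T_\pm\,d\pi}{\int T_\pm\,d\pi}.$$

Each $T_\pm$ is a combination of the exponentials in (4), with absolute coefficients summing to at most $(2R/\gamma)^R$. The map $y\mapsto\sin(\gamma y/R)/\sin(\gamma/R)$ fixes $\pm1$ and has derivative in $[1/2,2]$ on $[-1,1]$.

Shrink the cube by the factor $1/(4d^2R)$ towards a maximizer of $\pm g$. Markov's polynomial inequality gives $T_\pm\ge1/2$ on the small cube. Hence $\int T_\pm\,d\pi\ge\frac12(4d^2RM)^{-s}$.

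Put $\eta=R^{-1/3}$. Where $1\mp g>\eta/2$ we have $T_\pm\le e^{-R\eta/8}$, so

$$\int(1\mp g)\,d\mu_\pm\le\eta/2+4(4d^2RM)^se^{-R\eta/8}\le\eta.$$

Also, since $h\le(b/2)^{R^2}$, (4) gives

$$\Big|\int\psi\,d\mu_\pm-\int\psi\,d\pi\Big|\le6\,(2RQ/b)^R(4d^2RM)^s\sqrt R\,h^{1/4}\le\eta.$$

This contradicts Lemma 1. So each of these cells has a set $B$ that explains more than $\sqrt h$. There are at most $2^s$ sets $B$, and one of them has total gain at least $2^{-s}(b/Q)^s\sqrt h\ge10h$. ∎

The next three lemmas construct the hard model. In them $d\ge4$, $\kappa=d-2$ and $k=d-3$. The symbol $\circ$ denotes the coordinatewise product.

**Lemma 3** For every $\delta>0$ there are an integer $r$ and weights $0<a_j\le\delta$, $j\le r$, with the following properties. Put $\|y\|^2=\sum a_j^2y_j^2$. The coordinates split into $\kappa$ classes, each of total squared weight $1/\kappa$. There is a form $\Lambda$, linear in each class, with $|\Lambda(y)|\le\|y\|^\kappa$. On each of the sets

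$$\Gamma_\pm=\{c\in\{-1,1\}^r:\ \Lambda(c\circ y)=\pm\Lambda(y)\text{ for all }y\},$$

we have $\Lambda=\pm1$, and under the uniform law any $k$ coordinates are independent uniform signs.

Proof: Put $t=\lfloor k/2\rfloor$, so that $\kappa-2t\in\{1,2\}$. In a large finite field of characteristic 2, choose $\kappa$ disjoint classes of nonzero elements, of the largest possible common size $n_0$. Consider sets with one element from each class, and sort them by their power sums of orders $1,3,\dots,2t-1$. Let $\mathcal E$ be the largest resulting family, whose members we call edges. Then $|\mathcal E|\ge c\,n_0^{\kappa-t}$.

The symmetric difference of an odd number of edges meets every class. That of an even number has even size and vanishing power sums of orders $1,\dots,2t$. By the Vandermonde determinant, it is empty or has size at least $2t+2$. So every nonempty symmetric difference has size at least $\kappa$, and any $\kappa-t$ vertices lie in at most one edge.

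Let $\Lambda_0(y)=\sum_{e\in\mathcal E}\prod_{j\in e}y_j$. Let $a\ge0$ maximize $\Lambda_0$ on the Euclidean unit sphere, with value $\lambda_0$. Testing a constant vector gives $\lambda_0\ge c\,n_0^{\kappa/2-t}$.

Fix a vertex $j$. Split the remaining vertices of each edge through $j$, by class, into parts of sizes $\kappa-t-1$ and $t$. The first part determines the edge, and the second occurs at most $n_0^{\kappa-2t-1}$ times. The Lagrange condition and the Cauchy inequality give

$$\kappa\lambda_0a_j=\partial_j\Lambda_0(a)\le n_0^{(\kappa-2t-1)/2}.$$

Thus $a_j\le Cn_0^{-1/2}$. Multiplying the equality by $a_j$ and summing over a class shows that each class has squared weight $1/\kappa$.

Delete the vertices with $a_j=0$ and the edges through them, and put $\Lambda(y)=\Lambda_0(a\circ y)/\lambda_0$. Then $\Gamma_+$ is the group on which all edge products equal 1, and $\Gamma_-$ is the coset obtained by negating one class. No nonempty product of at most $k$ coordinates is constant on $\Gamma_+$, so each such product has mean zero on both sets. ∎

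**Lemma 4** Let $\Delta\in\{d-1,d\}$, $L\to\infty$ and $N=O(L^{d-3})$. Let $(\sigma_i,v_{i1},\dots,v_{i\Delta},u_i)$, $i\le N$, be independent and identically distributed. Assume:

(a) Given $\sigma_i$, the vectors $v_{il}$ are independent. Each consists of $L$ independent centred blocks of fixed dimension, with Euclidean norms in $[c/\sqrt L,A/\sqrt L]$.

(b) $u_i(y)=\langle g_i,y_1\rangle\prod_{l=2}^\Delta\langle v_{il},y_l\rangle$ with $|g_i|=O(1)$. If $\Delta=d-1$, then $g_i$ is a multiple of $v_{i1}$.

(c) Given the lines $\mathbb Rv_{il}$, the law of $u_i$ is symmetric.

Then the following hold with probability tending to 1.

(i) $\sum_{i\in I}\langle v_{il},y_l\rangle^2\le(A^2+o(1))|y_l|^2$ for all $l$, all $y_l$ and all $|I|\le L/\log^2L$.

(ii) There is a $\Delta$-linear form $P$ with the same value and gradient as $u_i$ at $(v_{i1},\dots,v_{i\Delta})$, for every $i$. For each $y$ with $\max_l|y_l|\le2$ there is a set $I(y)$ of size $O(L/\log^4L)$ such that

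$$P(y)=\sum_{i\in I}u_i(y)+o(1),$$

uniformly in $y$ and in $I\supset I(y)$ with $|I|\le L$.

Proof: Condition on the $\sigma_i$. For a unit vector $\beta$ supported on $I$, the quantity $|\sum\beta_iv_{il}|^2$ is an average of $L$ independent subexponential variables with means at most $A^2$. There are $e^{o(L)}$ sets $I$ and net points $\beta$, so Bernstein's inequality proves (i).

Write $\tilde O$ for bounds up to powers of $\log L$, and put $\theta=L^{-1/2}\log^2L$. A bound holds *overwhelmingly* if it fails with probability smaller than every power of $1/L$. By Hoeffding's inequality, $|\langle v_{il},v_{jl}\rangle|\le\theta$ for all $i\ne j$ overwhelmingly.

Identify forms with tensors. Let $T_i$ be the span of the tensors obtained from $\bigotimes_lv_{il}$ by replacing one factor with an arbitrary vector. Let $\Pi_i$ be the projection onto $T_i$. The interpolation condition in (ii) is implied by $\Pi_iP=u_i$.

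The projection $\Pi_i$ is at most the sum of the $\Delta$ commuting projections corresponding to the replaced factor. Hence $\|E\Pi_i\|=O(L^{1-\Delta})$ and, overwhelmingly for $i\ne j$,

$$N\|E\Pi_i\|=O(L^{-1}),\qquad\|\Pi_i\Pi_j\|^2=\tilde O(L^{-1}),\qquad|\Pi_iu_j|=O(\theta^{d-2}). \tag{5}$$

Let $V:\bigoplus T_i\to\sum T_i$ be the summation map, and write $V^*V=\mathrm{Id}+W$. We claim that $\|W\|=\tilde O(L^{-1/2})$ with probability tending to 1.

We use the matrix Chernoff inequality [18]. For independent positive semidefinite matrices $Y_i$ of order $n'$ and norm at most $\rho$, it gives $P(\|\sum Y_i\|\ge t)\le n'2^{-t/\rho}$ when $t\ge6\|\sum EY_i\|$. Norm bounds that hold overwhelmingly can be imposed by truncation.

Fix $I\subset\{1,\dots,N\}$ and put $\Sigma=\sum_{j\notin I}\Pi_j$. Three applications of the inequality and (5) give, overwhelmingly,

$$\|\Sigma\|=\tilde O(1),\qquad\max_{i\in I}\|\Pi_i\Sigma\Pi_i\|=\tilde O(L^{-1}),\qquad\Big\|\sum_{i\in I}\Sigma^{1/2}\Pi_i\Sigma^{1/2}\Big\|=\tilde O(L^{-1}).$$

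The second is conditional on $\Pi_i$, and the third is conditional on $\Sigma$. The last norm is the squared norm of the $(I,I^c)$ block of $W$, and that block always has norm at most $N$. Since $W$ is four times the average of these blocks over all $I$, we get $E\|W\|=\tilde O(L^{-1/2})$. The claim follows.

Put $u=(u_i)$ and $P=V(\mathrm{Id}+W)^{-1}u$, so that $\Pi_iP=u_i$. Now drop the conditioning on the $\sigma_i$, and condition instead on the lines and on each pair $\{u_i,-u_i\}$. By (c), the signs of the $u_i$ are independent and uniform.

Take $y$ in an $L^{-d}$-net, which has $e^{O(L\log L)}$ points. Let $I=I(y)$ consist of the indices for which $|\langle v_{il},y_l\rangle|>\theta|v_{il}|$ for some $l$. By (i), $|I|=O(L/\log^4L)$. Put $w=V^*(\bigotimes_l y_l)$. Then

$$|w|=O(1),\qquad|w_{I^c}|=O(\sqrt N\theta^{d-2})=\tilde O(L^{-1/2}),\qquad\sum_{i\in I}|w_i|=O(1).$$

The last bound uses (i) and $\Delta-1\ge2$. We have

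$$P(y)-\sum_{i\in I}u_i(y)=\sum_{i\notin I}u_i(y)-\langle Ww_{I^c},u\rangle+\langle W^2(\mathrm{Id}+W)^{-1}w,u\rangle-\langle w_I,Wu\rangle.$$

For $i\notin I$, (b) gives $|u_i(y)|=O(\theta^{d-1})$. Each of the first three terms is thus a sum of random signs whose coefficient vector has norm $\tilde O(L^{-1})$. Hoeffding's inequality makes these terms $\tilde O(L^{-1/2})$ on the whole net.

For the last term, use $P(|\sum\pm z_j|\ge t)\le2\exp(-t^2/2\sum|z_j|^2)$, valid in Hilbert space [19]. With (5), it gives $\max_i|(Wu)_i|=\tilde O(\sqrt N\theta^{d-2})=o(1)$.

Adding at most $L$ indices to $I$ changes the sum by $O(L\theta^3)=o(1)$. Finally, $P$ has Lipschitz constant $O(\sqrt N)$, so the estimate extends from the net. ∎

For the next lemma, let $z_1,\dots,z_{2k+2}$ be independent and uniform on $[-\frac12,\frac12]$. Choose $z_0$ in this interval so that $\zeta=\sum_{l=0}^{2k+2}z_l$ is an integer. Any $2k+2$ of the $z_l$ are independent and uniform. For an integer $q$, put

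$$\mathcal A=\{v/q:\ v\in\mathbb Z,\ |v|\le q+k+1\},\qquad\mathcal I=\{y:\ q|y|\le q+k+\tfrac32\}.$$

**Lemma 5** There are integers $q,s_0$, a variable $J$ independent of $\zeta$ with support $\{-q,\dots,q\}$, and a polynomial $F$ of degree at most $d$ with $|F|\le1$ on $\mathcal I^{s_0}$, such that the following hold. Let $\alpha$ be the law of $(J+\zeta)/q$, and let $\sigma=\pm1$.

(i) The set $\Xi_\sigma=\{y\in\mathcal I^{s_0}:F(y)=\sigma\}$ lies in $\mathcal A^{s_0}$, and the Hessian of $F$ is nonsingular at each of its points.

(ii) Some strictly positive weights on $\Xi_\sigma$ integrate every function of $k$ coordinates as $\alpha^{\otimes s_0}$ does.

(iii) For each $B$ with $|B|\le k$, some signed weights on $\Xi_\sigma$ do the same for every function of $y_B$ and $k$ further coordinates.

Proof: Let $\gamma>0$ be small in terms of $d$, and put $\eta=\gamma^3$. In Steps 2–4, the constants $C$ and $O(\cdot)$ depend only on $d$.

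*Step 1: random points.* Take $\Lambda$ from Lemma 3. Let $\mathcal D\subset\{1,\dots,r\}$ be random, with

$$P(\mathcal D=B)=\sum_{B'\supset B,\ |B'|\le2k}(-1)^{|B'\setminus B|}\epsilon^{|B'|}\qquad(|B|\le2k).$$

For small $\epsilon$ these numbers are positive. Möbius inversion shows that they sum to 1 and that the membership indicators are $2k$-wise independent.

Draw $c$ uniformly from $\Gamma_\sigma$. Put $J_j=qc_j$ for $j\notin\mathcal D$, and draw $J_j$ uniformly from $\{-q,\dots,q\}$ for $j\in\mathcal D$. Let $\nu_\sigma$ be the law of the block $y=((J_j+\zeta_j)/q)_{j\le r}$, where the $\zeta_j$ are independent copies of $\zeta$.

Any $k$ coordinates of $\nu_\sigma$ are independent, with a common law $\alpha$ of the stated form. For small $\delta$ and large $q$, we always have $\|y-c\|\le\eta$, and $\mathcal I\subset[-1-\eta,1+\eta]$. Multiplication by an element of $\Gamma_{\sigma'}$ maps $\nu_\sigma$ to $\nu_{\sigma\sigma'}$.

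Use $d$ groups of $L$ blocks, so that $s_0=dLr$. Let $N=C_1L^k$ and $L\to\infty$. For $i\le N$, draw a uniform sign $\sigma_i$, and then draw $\xi_i$ from $\nu_{\sigma_i}^{\otimes dL}$. We check (ii) and (iii) for $\Xi_\sigma=\{\xi_i:\sigma_i=\sigma\}$.

Let $\mathcal W_B$ be the span of the functions in (iii). It has dimension $O(L^k)$. The support of $\nu_\sigma^{\otimes dL}$ contains a Hamming ball of radius $2k$ in $\mathcal A^{s_0}$. So a nonzero $\psi\in\mathcal W_B$ is nonzero as a random variable.

Such a $\psi$ is a sum of functions of at most $2k$ independent finite-valued blocks. Hypercontractivity [20, Chapter 10] bounds $\|\psi\|_4/\|\psi\|_2$ by a constant independent of $L$. Hence $P(\psi\ne0)\ge c_1$, and $P(\psi>0)\ge c_1$ if $\psi$ is centred, with $c_1>0$ independent of $L$.

The sets $\{\psi>0\}$ have VC dimension at most $\dim\mathcal W_B$. By the $\epsilon$-net theorem [21], for large $C_1$ the sample meets all those of probability at least $c_1/2$, except with probability $e^{-cN}$. Take a union bound over $B$. Evaluation on $\Xi_\sigma$ is then injective on each $\mathcal W_B$, which gives (iii). Every nonzero centred $\psi\in\mathcal W_\varnothing$ is positive somewhere on $\Xi_\sigma$, which gives (ii) by Stiemke's theorem of the alternative.

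*Step 2: the polynomial.* Let $\langle\cdot,\cdot\rangle_l$ average the block inner products over group $l$. Unsubscripted inner products and norms of full vectors average over all blocks. Put $\gamma'=(d-1)\gamma/2$ and, for a block $y$,

$$\Phi(y)=\Lambda(y)\{1+(\kappa/2+\gamma')(1-\|y\|^2)\}.$$

Let $F_0$ be the average of $\Phi$ over all blocks.

On $[0,2]$, the function $\omega^{\kappa/2}\{1+\frac\kappa2(1-\omega)\}$ is at most $1-c_0(\omega-1)^2$, for some $c_0=c_0(d)>0$. Also $(\omega-1)\omega^{\kappa/2}\ge\omega-1$. Therefore, for $\|y\|\le1+2\eta$,

$$|\Phi(y)|\le1-\gamma'(\|y\|^2-1)-c_0(\|y\|^2-1)^2\le1+C\gamma^2. \tag{6}$$

A point $c\in\Gamma_\sigma$ maximizes $\sigma\Lambda$ on the unit sphere. So $\Phi(c)=\sigma$ and $\nabla\Phi(c)=-2\gamma'\sigma c$. By Markov's inequality on lines and polarization, the derivatives of $\Phi$ on the ball of radius 5 are bounded by $C$, whatever the value of $r$.

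Call the first two classes of a block its *head*. Let $\xi_i'$ be $\xi_i$ with all other coordinates set to zero. Define

$$t_{il}(y)=\frac{\langle y,\xi_i\rangle_l}{\|\xi_i\|_l^2},\qquad p_i=\frac1d\sum_{l=1}^d\prod_{l'\ne l}t_{il'},\qquad\chi_{il}(y)=\prod_{l'\ne l}\frac{\langle y,\xi_i'\rangle_{l'}}{\|\xi_i'\|_{l'}^2}.$$

At $\xi_i$, the function $F_0+\gamma\sigma_ip_i$ has value $\sigma_i(1+\gamma)+O(\eta)$ and gradient $O(\eta)$. So there are unique $b_i$ and $g_{il}$, all of size $O(\eta)$, with the following property. If

$$q_i(y)=b_i\chi_{id}(y)+\sum_{l=1}^d\langle g_{il},y-\xi_i\rangle_l\,\chi_{il}(y),$$

then $F_0+\gamma\sigma_ip_i+q_i$ has value $\sigma_i(1+\gamma)$ and zero gradient at $\xi_i$.

The polynomial $\gamma\sigma_ip_i+q_i$ is a sum of $3d+1$ multilinear pieces. Each satisfies Lemma 4(a) and (b), with whole groups or the heads of a group as arguments. Condition (c) is checked as follows.

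- For a piece of $\gamma\sigma_ip_i$, use $(\xi_i,\sigma_i)\mapsto(-\xi_i,(-1)^\kappa\sigma_i)$. This preserves the law and multiplies the piece by $(-1)^{\kappa+d-1}=-1$.
- For a piece containing $\chi_{il}$, negate the heads in one group other than $l$. This preserves the law, $b_i$ and $g_{il}$, and it negates $\chi_{il}$.

Let $P$ be the sum of the interpolants from Lemma 4, and put $F_1=F_0+P$. Then $F_1(\xi_i)=\sigma_i(1+\gamma)$ and $\nabla F_1(\xi_i)=0$. Fix a large $L$ and an outcome on which all the preceding conclusions hold.

For every $y$ with $\max_l\|y\|_l\le2$ there is a set $I$, which may be required to contain any one given index, such that

$$\Big|P(y)-\gamma\sum_{i\in I}\sigma_ip_i(y)\Big|\le C\eta,\qquad\sum_{i\in I}t_{il}(y)^2\le(1+C\eta)\|y\|_l^2. \tag{7}$$

Here Lemma 4(i) has been used to bound $\sum_{i\in I}|q_i(y)|$ by $C\eta$. Put $\tau_i=d^{-1}\sum_lt_{il}^2$. Maclaurin's inequality gives $|p_i|\le\tau_i^{(d-1)/2}$.

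*Step 3: extremes lie near the random points.* Let $y\in\mathcal I^{s_0}$ satisfy $|F_1(y)|\ge1+\gamma$. By (6) and (7), $|F_0(y)|\le1+C\gamma^2$ and $|P(y)|\le\gamma+C\eta$. So $F_0(y)$ and $P(y)$ have the same sign, and $\sum_{i\in I}|p_i|\ge1-C\gamma$.

Since $\sum_{i\in I}\tau_i\le1+C\eta$, one index has $\tau_i\ge1-C\gamma$, and the others contribute $O(\gamma)$. For this index, $|p_i|\ge1-C\gamma$. The $t_{il}$ therefore have a common sign and moduli $1+O(\gamma)$. Thus $y$ is within $\rho_0=C\sqrt\gamma$ of $\xi_i$ or of $-\xi_i$.

Near $-\xi_i$, the signs of $F_0$ and $P$ are $(-1)^{d-2}\sigma_i$ and $(-1)^{d-1}\sigma_i$, which differ. Hence $\|y-\xi_i\|\le\rho_0$, and $F_1(y)$ has sign $\sigma_i$.

*Step 4: the random points are the extremes.* Take $\sigma_i=1$; otherwise apply the argument to $-F_1$. Let $y=\xi_i+w\in\mathcal I^{s_0}$ with $\rho=\|w\|\le\rho_0$. Let $c$ collect the elements of $\Gamma_+$ used to draw $\xi_i$, and put

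$$\omega=\|c+w\|^2-1=2\langle c,w\rangle+\rho^2.$$

Write $\operatorname{Rem}_x\phi=\phi(x+w)-\phi(x)-\langle\nabla\phi(x),w\rangle$.

Each block of $\xi_i$ is within $\eta$ of the corresponding block of $c$. The third-derivative bound, (6) and Jensen's inequality give

$$\operatorname{Rem}_{\xi_i}F_0\le\operatorname{Rem}_cF_0+C\eta\rho^2\le-\gamma'\rho^2-c_0\omega^2+C\eta\rho^2.$$

The average $\bar t$ of the $t_{il}$ equals $1+(\omega-\rho^2)/2+O(\eta\rho)$, and $p_i\le\bar t^{\,d-1}$. Therefore

$$\operatorname{Rem}_{\xi_i}p_i\le C(\omega^2+\rho^4+\eta^2\rho^2).$$

On the whole ball of radius $\rho_0$ about $\xi_i$, (7) gives $\sum_{j\in I\setminus\{i\}}\tau_j\le C(\rho_0^2+\eta)$. So $|P-\gamma p_i|\le C(\gamma\rho_0^3+\eta)$ on that ball. Markov's inequality on lines now gives

$$|\operatorname{Rem}_{\xi_i}(P-\gamma p_i)|\le C(\gamma\rho_0^3+\eta)\rho^2/\rho_0^2\le C\gamma^{3/2}\rho^2.$$

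Add the three bounds, with the second multiplied by $\gamma$. Since $\gamma'\ge3\gamma/2$, for small $\gamma$ we obtain

$$F_1(y)\le1+\gamma-\gamma\rho^2.$$

The point $\xi_i$ is interior to $\mathcal I^{s_0}$, so it is a nondegenerate maximum. Together with Step 3, this shows that $F=F_1/(1+\gamma)$ satisfies $|F|\le1$ and (i). ∎

**Proof of Theorem 1**

Each $\Psi_t$ takes at most $N_0=(3H)^{2R}$ values, so every partition used has at most $N_1=N_0H^{s+1}$ cells. A partition is specified by at most $H+1$ index sets and tables of rounded values. There are thus at most $\{(p+1)^sN_0^{N_1}\}^{H+1}$ possible partitions.

Put $\delta=h/(16N_1)$. By Hoeffding's inequality, with probability at least $1-e^{-n/K}$, the mean of $(Z1_C,1_C)$ is estimated within Euclidean distance $\delta$ for every cell of every such partition. Work on this event.

The function $|z|^2/a$ is 3-Lipschitz on the cone $|z|\le a$, so $|RSS-\mathcal R|\le h$ for every partition. If $\hat z_C$ is the estimated cell mean, then

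$$P(C)|\hat z_C-E(Z\mid C)|\le2\delta,\qquad\text{and hence}\qquad P(C)|\hat z_C-E(Z\mid C)|^2\le4\delta.$$

Let $G_t$ be the partition chosen at step $t$. Allowing for rounding,

$$\mathcal R(\Psi_{t+1})\le\mathcal R(G_t)+8N_1\delta+Rh^2\le\mathcal R(G_t)+h.$$

If $S\not\subset\mathcal M_t$, the set $A\cup B$ of Lemma 2 is a candidate. Then $\mathcal R(G_t)\le\mathcal R(\Psi_t)-8h$, so $\mathcal R(\Psi_{t+1})\le\mathcal R(\Psi_t)-7h$. Since $0\le\mathcal R\le1$, this cannot happen $H$ times. Hence $S\subset\mathcal M_H$.

Put $\mathcal R^*=E|Z-E(Z\mid X,U)|^2$, a lower bound for every $\mathcal R(G)$. By (C2) and (C3),

$$\mathcal R([U],[X_S])\le\mathcal R^*+(d+1)^2h^2\le\mathcal R^*+h.$$

If $S\not\subset J$, Lemma 2 with $\mathcal M=J$ and $\Psi=[X_J]$ gives $\mathcal R([U],[X_J])\ge\mathcal R^*+10h$. Step 3 therefore returns $S$.

For Step 4, (C4) and (2) show that the within-bin covariance matrix of the monomials in $X_S$ has smallest eigenvalue at least $\lambda=M^{-s}/Q$. Its sample version is a Lipschitz function of bounded cell averages. So it has smallest eigenvalue at least $\lambda/2$, except with probability $e^{-n/K}$.

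On that event, the variation of $m$ within bins changes the coefficient vector by at most $h(2/\lambda)^{1/2}\le b/4$. The errors contribute conditional mean square at most $Q/(n\lambda)$. Chebyshev's inequality gives the stated probability, after enlarging $C_d$.

Each of the $H$ rounds has at most $(sH+1)^s(p+1)^\kappa$ candidates, each evaluated in one pass over the sample. This gives the operation count. ∎

**Proof of Theorem 2**

Take $F$ from Lemma 5. Represent each of its arguments as

$$y_j=(x_{j0}+x_{j1}+\dots+x_{j,2k+2})/q.$$

Let $\lambda$ be the product law under which $x_{j0}$ is $J$ plus an independent uniform variable on $[-\frac12,\frac12]$, and the other $x_{jl}$ are uniform on $[-\frac12,\frac12]$. Its density is bounded above and below on a box, on which $y$ ranges over $\mathcal I^{s_0}$. Regard $F$ as a polynomial in $x$.

Let $K_y$ be the conditional law of $x$ given $y$. It has two properties.

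First, by the construction of $\zeta$, the mixture $\int K_y\,d\alpha^{\otimes s_0}(y)$ has the same $2k$-dimensional marginals as $\lambda$.

Second, the marginal density of $K_y$ on any $2k$ coordinates, relative to $\lambda$, is bounded and uniformly Lipschitz in $y$ near $\mathcal A^{s_0}$. Indeed, it is a product of ratios of convolution densities. Each convolution contains at least two uniform variables, and the denominators are positive on $\mathcal A$.

*Step 1: prescribing marginals on an extreme level.* Let $\mathcal V$ be the Banach space of sums of bounded functions of $k$ coordinates of $x$, with the supremum norm. Say that a signed measure $\mu$ *represents* $g\in\mathcal V$ if

$$\int\psi\,d\mu=\int\psi g\,d\lambda\qquad\text{for all }\psi\in\mathcal V.$$

A signed measure with bounded $k$-dimensional marginal densities represents exactly one $g$. This $g$ is obtained boundedly from those densities by the Hoeffding decomposition.

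Fix $\sigma$. For $(g_\xi)\in\mathcal V^{\Xi_\sigma}$, let $\mathsf T(g_\xi)$ be the element represented by $\sum_\xi g_\xi K_\xi$. We show that $\mathsf T$ has a bounded linear right inverse $\mathsf R$.

By the Hoeffding decomposition, it is enough to treat a function $g$ of $k$ coordinates. These enter a set $B$ of at most $k$ of the $y_j$. Take the weights $w_\xi^B$ of Lemma 5(iii), and put $g_\xi=w_\xi^Bg$. If $\psi$ depends on $k$ coordinates, then $y\mapsto\int\psi g\,dK_y$ is one of the functions in Lemma 5(iii). Hence

$$\sum_\xi w_\xi^B\int\psi g\,dK_\xi=\iint\psi g\,dK_y\,d\alpha^{\otimes s_0}(y)=\int\psi g\,d\lambda,$$

as required. In the same way, the positive weights $w$ of Lemma 5(ii) satisfy $\mathsf Tw=1$.

*Step 2: nearby levels.* Let $\ell\in(-1,1)$ be close to $\sigma$. By Lemma 5(i) and the Morse lemma, $\lambda(\cdot\mid F=\ell)$ is a mixture of measures $K_{\xi,\ell}$, $\xi\in\Xi_\sigma$, with weights bounded below. Each $K_{\xi,\ell}$ is a mixture of measures $K_y$ with $y\to\xi$ as $\ell\to\sigma$.

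Define $\mathsf T_\ell$ as $\mathsf T$, with $K_{\xi,\ell}$ in place of $K_\xi$. The Lipschitz property gives $\|\mathsf T_\ell-\mathsf T\|\to0$. So there is $\epsilon_0>0$ such that, for $1-\epsilon_0<|\ell|<1$:

- $\mathsf R_\ell=\mathsf R(\mathsf T_\ell\mathsf R)^{-1}$ is a uniformly bounded right inverse of $\mathsf T_\ell$;
- the components of $w+\mathsf R_\ell(1-\mathsf T_\ell w)$ lie between positive constants.

The latter vector defines a probability measure $\mu_\ell$ on $\{F=\ell\}$. It represents 1 and is uniformly comparable with $\lambda(\cdot\mid F=\ell)$. Through $\mathsf R_\ell$, every $g\in\mathcal V$ is represented by a signed measure dominated by $C\|g\|\mu_\ell$. These objects are measurable in $\ell$, since the inverse is a Neumann series.

Put $\Omega=\{|F|>1-\epsilon_0\}$. Mix the $\mu_\ell$ over the law of $F$ under $\lambda(\cdot\mid\Omega)$, and call the result $\mu$. It is comparable with $\lambda$ restricted to $\Omega$. Given $F$, its $k$-dimensional marginals are those of $\lambda$.

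*Step 3: filling the box.* Take an integer $G>\max(2/\epsilon_0,\,k+d)$. On $G$ copies of the box, define

$$f=F(x^{(1)})+\dots+F(x^{(G)}),\qquad\pi_0=\mu^{\otimes G}.$$

Under $\pi_0$, given $f$, the $k$-dimensional marginals are those of $\lambda^{\otimes G}$. It remains to add mass outside $\Omega^G$ without losing this property.

Under $\mu$, the density of $F$ is bounded below on compact subsets of $\pm(1-\epsilon_0,1)$. The sums of $G$ of these intervals cover $(-G,G)$, because $G\epsilon_0>2$. So the density $\rho$ of $f$ under $\pi_0$ is bounded below on $|t|\le G-\epsilon_0$.

Under $\lambda^{\otimes G}$, the joint density of $f$ and any $k$ coordinates is bounded. To see this, dominate $\lambda$ by a measure with a smooth compactly supported density. Under that measure, the Fourier transform of the law of $F$ is $O(|\omega|^{-1/d})$, by van der Corput's estimate [22, Chapter VIII]. More than $d$ copies are untouched by the $k$ coordinates, so their sum has an integrable Fourier transform.

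Let $\nu$ be the restriction of $\lambda^{\otimes G}$ to the complement of $\Omega^G$, where $|f|\le G-\epsilon_0$. There are then uniformly bounded sums $g_t$ of functions of $k$ coordinates, zero for $|t|>G-\epsilon_0$, such that

$$\int\phi(f)\psi\,d\nu=\int\phi(t)\int\psi g_t\,d\lambda^{\otimes G}\,dt$$

for every bounded $\phi$ and every bounded function $\psi$ of $k$ coordinates.

Given levels $\ell_1,\dots,\ell_G$ with sum $t$, apply $\mathsf R_{\ell_1},\dots,\mathsf R_{\ell_G}$ to $g_t/\rho(t)$, one copy at a time. This yields a signed measure dominated by $C\bigotimes_j\mu_{\ell_j}$. It represents $g_t/\rho(t)$, as one checks on products of functions of the separate copies.

Average it over the law of the levels under $\pi_0$. The result $\nu'$ satisfies $|\nu'|\le C\pi_0$, and it agrees with $\nu$ on every function $\phi(f)\psi$.

For small $\epsilon>0$, put

$$\pi=\pi_0+\epsilon(\nu-\nu').$$

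This is a probability measure whose density is bounded above and below on the whole box. The joint law of $f$ and any $k$ coordinates is the same under $\pi$ as under $\pi_0$, so these variables are mutually independent.

Since $F$ has isolated extremes in $y$, the polynomial $f$ depends on every coordinate. Rescaling each coordinate to $[-1,1]$ completes the proof. ∎

**Proof of Theorem 3**

(i) The proof that $\hat S=S$ used only $\delta$-accurate values of the means of $(Z1_C,1_C)$. Query their coordinates, and project the answers onto the cone $|z|\le a$. Projection does not increase the error. At most $Kp^\kappa$ queries of tolerance $1/K$ are needed.

(ii) For $d\ge4$, use Theorem 2. Rescale $f$ to satisfy (C2), and absorb its constant term into $m$. For $d\le3$, use $s_d=1$, $f(x)=x$ and the uniform law. Take $\varepsilon\sim N(0,1)$, and let $U$ be uniform and independent of everything else. In both cases, $Y$ and any $\kappa-1$ of the $s_d$ relevant variables are mutually independent.

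Form $s_d$ disjoint classes of $p'=\lfloor p/s_d\rfloor$ covariates. Under a reference law $P_0$, all variables are independent. The response has its marginal law in the model, the covariates of class $j$ have the $j$-th marginal of the design, and any remaining covariates are uniform.

For a choice $\iota$ of one index from each class, let $P_\iota$ place the model on these indices and leave the other covariates unchanged. Then (C1)–(C4) hold with constants depending only on $d$.

The likelihood ratio $\mathcal L_\iota=dP_\iota/dP_0$ has squared $L^2(P_0)$ norm at most a constant $C$. Indeed, the design densities are bounded above and below, $f$ is bounded, and the error is normal. In the Hoeffding decomposition of $\mathcal L_\iota-1$ over the covariates, given $(Y,U)$, all components of order less than $\kappa$ vanish.

Let $\phi_B$ be the Hoeffding components of a query $\phi$. The Cauchy inequality gives

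$$|E_\iota\phi-E_0\phi|^2\le C\sum_{B\subset\iota,\ |B|\ge\kappa}\|\phi_B\|^2.$$

A fixed set $B$ with $|B|\ge\kappa$ lies in a uniformly random $\iota$ with probability at most $(p')^{-\kappa}$, and $\sum_B\|\phi_B\|^2\le1$. So the answer $E_0\phi$ is valid for all but a fraction $C\tau^{-2}(p')^{-\kappa}$ of the choices $\iota$.

Let the oracle give this answer whenever it is valid, and fix the randomness of the algorithm. If all answers are $E_0\phi$, the output does not depend on $\iota$ and is correct for at most a fraction $1/p'\le1/6$ of the choices. An algorithm with $T$ queries therefore has average success probability at most

$$\frac16+\frac{CT}{\tau^2(p')^{\kappa}}.$$

This reaches $2/3$ only if $T\ge\tau^2(p')^\kappa/(2C)$. ∎
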